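\documentclass[12pt]{article}

\title{Computing expectiles via coherent iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\pend}{\hfill $\square$ \smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\maketitle

\begin{abstract}
Expectiles at levels $1/2<\alpha<1$ are coherent risk measures. Started at the mean, the one-sided fixed point iteration for them has coherent iterates but converges only linearly, while the two-sided one is fast but loses even monotonicity. We construct an iteration with coherent iterates whose relative error after $k$ steps is at most $L^k/k!$ for every integrable distribution, where $L=\ln(\alpha/(1-\alpha))$. Lower bounds are proved for all deterministic iterations which use the same evaluations and have only coherent iterates. Among those which stay below the expectile, the new iteration has exactly the smallest worst case error for each $k$. Among all of them, it is optimal up to a factor $\eu^{o(k)}$ for fixed $\alpha$, and up to a bounded number of steps for fixed tolerance as $\alpha\to1$.
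\end{abstract}

{\bf Keywords.} expectile, coherent risk measure, fixed point iteration, lower bound

\section{Introduction}

Expectiles go back to Newey and Powell \cite{NeweyPowell}. Their role in finance rests largely on the fact that, for levels $\alpha\geq1/2$, they are coherent risk measures in the sense of \cite{ADEH}: see \cite{BelliniEtAl}. In particular, the expectile of a portfolio loss is a sublinear function of the portfolio weights. This makes its minimization a convex problem, and it makes projection expectiles the support function of a convex set \cite{CascosOchoa}.

Ha, Hamel and Kostner \cite{HHK} proved the convergence of two fixed point iterations for expectiles: a one-sided one, which is a contraction, and a two-sided one, which is Newton's method (compare \cite{DaouiaEtAl}) and needs at most $N$ steps for a sample of size $N$. If an iteration is stopped after $k$ steps, then the functional which is actually reported or optimized is the $k$th iterate. One may therefore ask whether this functional is coherent. Starting from the mean, the answer is yes for the slow one-sided iteration and no for the fast two-sided one. How fast can an iteration with coherent iterates be?

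We answer this question for deterministic iterations with arbitrary memory which start at the mean and evaluate, in each step, the same expectations as the two-sided iteration. With $1/2<\alpha<1$ and $L=\ln(\alpha/(1-\alpha))$, this note contains:

-- an iteration with coherent iterates and worst case relative error $\eps_k(L)\leq L^k/k!$, in place of $(1-\eu^{-L})^k$ for the one-sided iteration (Theorem \ref{ThmUpper}),

-- a proof that, for each $k$, the value $\eps_k(L)$ is the exact optimum for coherent iterations which stay below the expectile (Theorem \ref{ThmBelow}),

-- sharp asymptotics for all coherent iterations: a fixed relative tolerance takes $\eu L-\frac32\ln L+O(1)$ steps as $\alpha\to1$ (Corollary \ref{CorExtreme}), and for fixed $\alpha$ the optimal error is $((1+o(1))\eu L/k)^k$ (Theorem \ref{ThmGeneral}),

-- a coherent iteration for samples of size $N$ which terminates after at most $N-1$ steps; this is optimal for iterations from below, and $\lfloor N/2\rfloor$ steps are necessary without that restriction (Theorem \ref{ThmSample}).

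Thus, coherence is compatible with superlinear convergence and with finite termination, but it asymptotically costs at least a factor $\eu$ per step in worst case accuracy compared to the two-sided iteration (Remark \ref{RemNewton}).

The closest earlier results known to us are the following. Wang, Chen and Xia \cite{WangChenXia} show that the minimax error of deterministic root finding for concave monotone functions with slopes bounded away from zero and infinity lies between $(c/k)^k$ and $(C/k)^k$. They put no restriction on how the iterates depend on the data, and they do not determine the constant. Fischer \cite{Fischer} builds coherent risk measures by recurrent summation of one-sided moments and shows that they converge to the maximal loss. Bakaev et al.\ \cite{BakaevEtAl} prove that input convex ReLU networks need depth $N-1$ for the maximum of $N$ numbers. This is close in spirit to Theorem \ref{ThmSample}, but their model restricts the operations and not the width, whereas ours allows arbitrary operations and one evaluation per step.

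\section{Coherent computation of $\alpha$-expectiles}

\subsection{Coherent iterations}

Random variables are integrable, are defined on $[0,1)$ with Lebesgue measure and represent losses. A real-valued functional $\rho$ is \emph{coherent} if it is monotone, sublinear and satisfies $\rho(X+c)=\rho(X)+c$ for $c\in\R$. Throughout,
\[
\frac12<\alpha<1,\qquad \beta=\frac{1-\alpha}{\alpha},\qquad L=\ln\frac1\beta .
\]
Levels below $1/2$ are reached via $e_\alpha(X)=-e_{1-\alpha}(-X)$, with superlinear in place of sublinear functionals. Put
\begin{align*}
h_X(x)&=\E(X-x)_+-\beta\,\E(X-x)_-=\beta(\E X-x)+(1-\beta)\E(X-x)_+,\\
\gamma_X(x)&=\Prob(X>x)+\beta\,\Prob(X\leq x)\in[\beta,1].
\end{align*}
The function $h_X$ is convex with right derivative $-\gamma_X$, and the expectile $e_\alpha(X)$ is its only root. If $X$ is not constant, then $\E X<e_\alpha(X)<\operatorname{ess\,sup}X$. The one-sided and the two-sided maps of \cite{HHK} read
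\[
\varphi_\alpha(x)=x+h_X(x)=\beta\,\E X+(1-\beta)\E\max\{X,x\},\qquad
\psi_\alpha(x)=x+\frac{h_X(x)}{\gamma_X(x)}.
\]

An \emph{iteration} is a sequence of functionals $x_k=x_k(X)$ with $x_0=\E X$ and
\[
x_{k+1}=G_k\big(\E X,\,h_X(x_0),\gamma_X(x_0),\ldots,h_X(x_k),\gamma_X(x_k)\big).
\]
The real-valued functions $G_k$ are arbitrary; they may be discontinuous and may depend on $\alpha$. Only the number of steps, i.e., of passes through the data, is counted. An iteration is \emph{coherent} if every $x_k$ is coherent, and it is \emph{from below} if $x_k(X)\leq e_\alpha(X)$ for all $k$ and $X$. Its worst case relative error is
\[
\err_k=\sup\left\{\frac{\abs{x_k(X)-e_\alpha(X)}}{e_\alpha(X)-\E X}\;\Big|\; X\text{ not constant}\right\}.
\]

\begin{example}
\label{ExClassical}
The one-sided iteration is coherent and from below, as follows by induction from the second formula for $\varphi_\alpha$. Its contraction constant is $1-\beta$, and for a Bernoulli variable with parameter $p$ its relative error is $((1-\beta)(1-p))^k$. Hence $\err_k=(1-\beta)^k$.

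The two-sided iteration is not coherent. Let $\alpha=2/3$ and let $X$ be uniform on $\{-1,z,1\}$. Then $x_1=1/4$ for $z=0$, but $x_1=(1+2z)/5$ for $0<z<1$. A small increase of a loss makes $x_1$ jump down.
\end{example}

The optimal errors will be expressed through the functions
\[
\eps_0(u)=1,\qquad \eps_{k+1}(u)=1-\exp\Big(-\int_0^u\eps_k(v)\,dv\Big),\qquad u\geq0 .
\]
For $0<s\leq1$, put $R_k(s)=\big(1-\eps_k(\ln\frac1s)\big)/s$. A substitution gives
\begin{equation}
\label{EqR}
R_0=0,\qquad R_{k+1}(s)=\exp\int_s^1R_k(t)\,dt .
\end{equation}

\begin{proposition}
\label{PropEps}
(a) Each $\eps_k$ is nondecreasing, and $0\leq\eps_{k+1}\leq\eps_k\leq1$. Hence $0\leq R_k(s)\leq R_{k+1}(s)\leq1/s$.

(b) One has $\eps_k(u)\leq u^k/k!$. If $k\geq\max\{1,8u\}$, then $\eps_k(u)\geq(1-4u/k)\,u^k/k!$.

(c) For $0<s'<s\leq1$ one has
\begin{equation}
\label{EqKey}
\big(1-(s-s')R_k(s)\big)\,R_{k+1}(s')\leq R_{k+1}(s).
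\end{equation}
\end{proposition}

{\sc Proof.} (a) This follows by induction.

(b) The upper bound comes from $1-\eu^{-y}\leq y$. Together with $1-\eu^{-y}\geq y-y^2/2$ and $\binom{2j}{j}\leq4^j$, it gives
\[
\eps_j(u)\geq\int_0^u\eps_{j-1}(v)\,dv-\frac{4^j}{2}\,\frac{u^{2j}}{(2j)!}.
\]
Using this for $j=1,\ldots,k$ one obtains
\[
\eps_k(u)\geq\frac{u^k}{k!}-\frac12\sum_{j=1}^k\frac{4^ju^{k+j}}{(k+j)!}
\geq\frac{u^k}{k!}\Big(1-\frac12\sum_{j\geq1}(4u/k)^j\Big),
\]
which implies the lower bound.

(c) The case $k=0$ is trivial since $R_1=1$. For $k\geq1$ one has $(1/R_k)'=R_{k-1}/R_k\leq1$, hence $1/R_k(t)\geq1/R_k(s)-(s-t)>0$ for $0<t\leq s$. Therefore,
\[
\ln\frac{R_{k+1}(s')}{R_{k+1}(s)}\leq\int_{s'}^s\frac{dt}{1/R_k(s)-(s-t)}=-\ln\big(1-(s-s')R_k(s)\big),
\]
and this is \eqref{EqKey}. \pend

With $S=[\beta,1]$, the new iteration is
\begin{equation}
\label{EqNew}
x_0=\E X,\qquad x_{k+1}=\E X+\max_{s\in S}\,R_{k+1}(s)\big[h_X(x_k)+s(x_k-\E X)\big].
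\end{equation}
The functions $R_k$ depend neither on $X$ nor on $\alpha$. A step consists of one evaluation of $h_X$ and a scalar maximization; the choice $s=1$ would give $\varphi_\alpha(x_k)$. The form of \eqref{EqNew} is modelled on the representation of the expectile as a maximum of mixtures of the mean and an expected shortfall \cite{BelliniEtAl}.

\begin{theorem}
\label{ThmUpper}
The iteration \eqref{EqNew} is coherent. With $e_\alpha=e_\alpha(X)$, it satisfies
\begin{equation}
\label{EqError}
0\leq e_\alpha-x_k(X)\leq\eps_k\Big(\ln\frac1{\gamma_X(e_\alpha)}\Big)\,(e_\alpha-\E X)
\end{equation}
for all $k$ and $X$. In particular, it is from below and $\err_k\leq\eps_k(L)\leq L^k/k!$.
\end{theorem}

{\sc Proof.} For $s\in S$, put $\Lambda_s(y)=h_X(y)+s(y-\E X)$ and $b_s=\inf_y\Lambda_s(y)$. The function $\Lambda_s$ is convex with right derivative $s-\gamma_X$. Moreover, $b_s\geq0$ since $h_X(y)\geq\max\{\E X-y,\beta(\E X-y)\}$. From $R_0=0$ and \eqref{EqNew} one gets
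\begin{equation}
\label{EqMinorant}
\forall k\geq0,\ \forall s\in S\colon\quad x_k-\E X\geq R_k(s)\,b_s .
\end{equation}

First, we locate the maximum in \eqref{EqNew}. Let $s=\gamma_X(x_k)$, so that $\Lambda_s(x_k)=b_s$. For $s'\in S$ with $s'<s$, \eqref{EqMinorant} and \eqref{EqKey} yield
\begin{align*}
R_{k+1}(s')\Lambda_{s'}(x_k)&=R_{k+1}(s')\big[b_s-(s-s')(x_k-\E X)\big]\\
&\leq R_{k+1}(s')\big(1-(s-s')R_k(s)\big)b_s\leq R_{k+1}(s)\Lambda_s(x_k).
\end{align*}
Thus, the maximum is attained at some $s^*\geq\gamma_X(x_k)$, and $\Lambda_{s^*}$ is nondecreasing on $[x_k,\infty)$. If $\Lambda_s(x_k)$ is replaced by $\inf_{y\geq x_k}\Lambda_s(y)$ in \eqref{EqNew}, then no term increases and the term for $s^*$ is unchanged. Hence
\begin{equation}
\label{EqSupInf}
x_{k+1}(X)=\max_{s\in S}\ \inf_{y\geq x_k(X)}\Big\{\big(1-sR_{k+1}(s)\big)\E X+R_{k+1}(s)\big(h_X(y)+sy\big)\Big\}.
\end{equation}

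Secondly, assume that $x_k$ is coherent and $x_k\leq e_\alpha$, which is true for $k=0$. Since $0\leq sR_{k+1}(s)\leq1$, the expression in braces is jointly sublinear in $(X,y)$ and monotone in $X$. It increases by $c$ under the shift $(X,y)\mapsto(X+c,y+c)$. The set $\{(X,y)\mid y\geq x_k(X)\}$ is a convex cone which is invariant under this shift, and the set of admissible $y$ shrinks if $X$ increases. Consequently, each infimum in \eqref{EqSupInf} is a coherent functional of $X$; it is finite since it is at least $\E X$. So $x_{k+1}$ is coherent as a maximum of coherent functionals. The admissible choice $y=e_\alpha$ gives the value $\E X+sR_{k+1}(s)(e_\alpha-\E X)\leq e_\alpha$, hence $x_{k+1}\leq e_\alpha$.

Finally, for $s=\gamma_X(e_\alpha)$ one has $b_s=s(e_\alpha-\E X)$, and \eqref{EqMinorant} becomes the upper bound in \eqref{EqError}. \pend

\begin{example}
Let $X$ be not constant and write $h_j=h_X(x_j)$. From $R_1=1$ and $R_2(s)=\eu^{1-s}$ one gets
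\[
x_1=\E X+h_0,\qquad x_2=\E X+h_0\exp(h_1/h_0),
\]
whereas the second one-sided iterate is $\E X+h_0(1+h_1/h_0)$. For $\alpha=0.999$, the one-sided iteration needs more than $13000$ steps for $\err_k\leq10^{-6}$. For \eqref{EqNew}, $29$ steps are enough.
\end{example}

\subsection{Lower bounds from two-point distributions}

A \emph{test function} is a function of the form
\[
g(x)=\max\{-x,\,-\beta x,\,s_1(c_1-x),\ldots,s_n(c_n-x)\}
\]
with $n\geq0$, $\beta<s_i<1$ and $c_i>0$. We call $s_i(c_i-x)$ its \emph{lines}. Let $X$ have an atom at each kink of $g$ whose mass is the jump of the slope divided by $1-\beta$. Then $h_X-g$ is constant. It equals $\E X$ near $-\infty$ and $\beta\,\E X$ near $+\infty$, hence $\E X=0$ and $h_X=g$. Since iterates only depend on the distribution, one can write $x_k[g]=x_k(X)$. \emph{Dilating} $g$ by $\lambda>0$ means multiplying all $c_i$ by $\lambda$. This replaces $X$ by $\lambda X$, so it multiplies coherent iterates by $\lambda$.

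All lower bounds in this note are derived from the following comparison principle.

\begin{proposition}
\label{PropCompare}
Consider a coherent iteration and test functions $f,g$. If $f\leq g$ at the points $x_0[g],\ldots,x_{k-1}[g]$, then $x_k[f]\leq x_k[g]$.
\end{proposition}

{\sc Proof.} First, assume $f\leq g$ everywhere. The claim is then the known consistency of law-invariant coherent functionals with the convex order (see \cite{BaeuerleMueller}); here is a short argument. If $f=h_X$ and $g=h_{X'}$, then $\E X=\E X'$ and $\E(X-x)_+\leq\E(X'-x)_+$ for all $x$. By Strassen's theorem \cite{Strassen}, there is a coupling with $\E(X'\mid X)=X$. It can be realized by step functions such that the level sets of $X$ are intervals. The average of $M$ equally spaced cyclic shifts of $X'$ within each of these intervals converges uniformly to $X$ as $M\to\infty$. Since $x_k$ is law-invariant, convex and Lipschitz continuous for the supremum norm, $x_k(X)\leq x_k(X')$ follows.

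In general, let $f_\lambda$ be the dilation of $f$ by $\lambda<1$. Its lines are strictly below $g$ at $x_0[g],\ldots,x_{k-1}[g]$, so the test function $\tilde g=\max\{f_\lambda,g\}$ coincides with $g$ near these points. By induction, $x_j[\tilde g]=x_j[g]$ for $j\leq k$. The first part gives $\lambda x_k[f]=x_k[f_\lambda]\leq x_k[\tilde g]=x_k[g]$. Let $\lambda\to1$. \pend

The next result shows that \eqref{EqError} cannot be improved from below for any two-point distribution. The reason is that \eqref{EqKey}, which was sufficient for coherence, is in essence also necessary.

\begin{theorem}
\label{ThmBelow}
For every coherent iteration from below, every $k$ and every $X$ with exactly two values one has
\[
e_\alpha-x_k(X)\geq\eps_k\Big(\ln\frac1{\gamma_X(e_\alpha)}\Big)\,(e_\alpha-\E X).
\]
Consequently, the minimum of $\err_k$ over these iterations is $\eps_k(L)$, and \eqref{EqNew} attains it for all $k$ simultaneously.
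\end{theorem}

{\sc Proof.} Let the larger value have probability $p$ and put $s=\gamma_X(e_\alpha)=\beta+(1-\beta)p$. After a shift and a scaling, $h_X$ is the test function with the single line $1-sx$, whose root is $1/s$. Denote its $k$th iterate by $r_k(s)$. By assumption, $r_k(s)\leq1/s$. It has to be shown that $r_k\leq R_k$ on $(\beta,1)$.

One has $r_0=R_0$. Assume $r_j\leq R_j$, and hence $r_j\leq R_k$, for all $j\leq k$. For $\beta<s'<s<1$, put $\lambda=1-(s-s')R_k(s)>0$. Then $\lambda-s'x\leq1-sx$ for all $x\leq R_k(s)$, in particular at $r_0(s),\ldots,r_k(s)$. Proposition \ref{PropCompare} yields
\begin{equation}
\label{EqNecessary}
\big(1-(s-s')R_k(s)\big)\,r_{k+1}(s')\leq r_{k+1}(s).
\end{equation}
Applying this along finer and finer partitions of $[s',s]$ one obtains
\[
r_{k+1}(s')\leq r_{k+1}(s)\exp\int_{s'}^sR_k(t)\,dt\leq\frac1s\exp\int_{s'}^sR_k(t)\,dt .
\]
The right hand side tends to $R_{k+1}(s')$ as $s\to1$, which completes the induction. The second claim follows with $p\to0$ and Theorem \ref{ThmUpper}. \pend

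For extreme levels, the restriction to iterations from below can be dropped. We use a result on the height $H_n$ of a random recursive tree with $n$ vertices, i.e., a tree in which each new vertex is attached to a uniformly chosen earlier one. By \cite[Corollary 1.3]{AddarioBerryFord}, one has $\E H_n=\eu\ln n-\frac32\ln\ln n+O(1)$, and $\abs{H_n-\E H_n}$ has exponential tails uniformly in $n$.

\begin{corollary}
\label{CorExtreme}
Fix $0<\delta<1$. As $\alpha\to1$, the smallest $k$ for which some coherent iteration has $\err_k\leq\delta$ is
\[
\eu L-\tfrac32\ln L+O(1),
\]
where $O(1)$ depends on $\delta$. The iteration \eqref{EqNew} attains this bound.
\end{corollary}

{\sc Proof.} By Theorem \ref{ThmUpper}, the condition $\eps_k(L)\leq\delta$ is sufficient.

For a necessary condition, observe that, given $\E X$ and $x$, the pairs $(h_X(x),\gamma_X(x))$ and $(\E(X-x)_+,\Prob(X>x))$ determine each other. So every iteration is also an iteration for $\beta=0$. The construction of test functions and Proposition \ref{PropCompare} remain valid for $\beta=0$. The line $1-sx$ then describes a variable whose larger value is $1/s$ and has probability $s$. Thus, the only assumption $r_k(s)\leq1/s$ in the proof of Theorem \ref{ThmBelow} follows from coherence. For a Bernoulli variable $X$ with parameter $p$, that proof gives
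\[
x_k(X)-\E X\leq\big(1-\eps_k(\ln\tfrac1p)\big)(1-p).
\]
Now return to the given $\beta$, assume $\beta\leq1/2$ and take $p=\beta$. Then $e_\alpha(X)-\E X=(1-\beta)^2/(2-\beta)\geq(1-\beta)/3$. Hence $\err_k\leq\delta$ implies $\eps_k(L)\leq(2+\delta)/3<1$.

It remains to locate the indices $k$ at which $\eps_k(L)$ passes a fixed value in $(0,1)$. Let $P_k(r)=\sum_{n\geq0}\Prob(H_{n+1}<k)\,r^n$. There are $n!$ recursive trees with $n+1$ vertices, so $\int_0^rP_k$ is the exponential generating function of those with height less than $k$. Deleting the root gives the standard recursion $P_{k+1}(r)=\exp\int_0^rP_k$ with $P_0=0$. By \eqref{EqR}, $R_k(s)=P_k(1-s)$, hence
\[
\eps_k(L)=1-\beta P_k(1-\beta)=\Prob(H_M\geq k),
\]
where $M$ is an independent geometric variable on $\{1,2,\ldots\}$ with mean $1/\beta$. As $\alpha\to1$, the variables $\ln M-L$ are tight. By the quoted result, so are the variables $H_M-\eu L+\frac32\ln L$. This proves the claim. \pend

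By Example \ref{ExClassical}, the one-sided iteration needs $(1+o(1))\,\eu^L\ln(1/\delta)$ steps for the same task.

\subsection{Lower bounds for iterations which may overshoot}

For fixed $\alpha$ and large $k$, one could hope to gain from evaluations on both sides of the expectile. The following theorem shows that the gain is at most subexponential.

\begin{theorem}
\label{ThmGeneral}
Fix $\alpha$, and let $E_k$ be the infimum of $\err_k$ over all coherent iterations. Then
\[
\lim_{k\to\infty}k\,E_k^{1/k}=\eu L .
\]
\end{theorem}

The proof is prepared by two propositions. It uses test functions which have their root $1$ at a kink, and this kink is opened quickly to the left and slowly to the right. Fix $0<\xi<L/3$ and put
\[
T=L-3\xi,\qquad\eta=\xi/L,\qquad\bar s=\beta\eu^{\xi},\qquad\kappa=\bar s\,(1-\eu^{-\eta T})\in(0,1).
\]
For $0\leq t\leq T+\xi$, let
\[
p_t=\bar s\,\eu^{t},\qquad q_t=\bar s\,\eu^{-\eta t},\qquad v_t(y)=\max\{p_ty,q_ty\}.
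\]
Then $\beta<q_t\leq p_t<1$. The function $v_t(y)$ is nondecreasing in $t$ and in $y$, and it has Lipschitz constant at most $1$ in $y$. For $\tau>0$ and $t'\leq t-\tau$, the cases $y\geq0$ and $y<0$ show that
\begin{equation}
\label{EqShift}
v_{t'}(y+w)\leq v_t(y)\quad\text{if}\quad0\leq w\leq(\eu^\tau-1)\,y_++(1-\eu^{-\eta\tau})\,y_- .
\end{equation}

Let $g_{t,w}$ be the test function whose two lines form $v_t(1+w-x)$, and let $g_t=g_{t,0}$. For a given coherent iteration, put $Y_j(t)=x_j[g_t]$. Then
\[
Y_0=0,\qquad x_j[g_{t,w}]=(1+w)Y_j(t),\qquad\abs{Y_k(t)-1}\leq\err_k .
\]
By Proposition \ref{PropCompare}, each $Y_j$ is nonnegative and nondecreasing. Finally, for $j\geq1$,
\[
d_j(t)=\min_{i<j}\big\{(1-Y_i(t))_++\eta\,(1-Y_i(t))_-\big\}
\]
is a weighted distance between the root and the earlier iterates.

\begin{proposition}
\label{PropGrowth}
Let $j\geq1$, $\tau>0$, $D>0$, $\omega=1-\eu^{-\eta\tau}$ and $t,t',t''\in[0,T+\xi]$.

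(a) If $t'\leq t$, then $Y_j(t')\leq Y_j(t)\exp\big(-\int_{t'}^td_j\big)$.

(b) If $t'\leq t-\tau$ and $\abs{Y_i(t)-1}\geq D$ for all $i<j$, then $Y_j(t)\geq(1+\omega D)Y_j(t')$.

(c) Let $j\geq2$, $T\leq t''\leq t'-\tau$ and $t'\leq t-\tau$. If $Y_{j-1}(t')\geq1$, and $\abs{Y_i-1}\geq D$ at $t$ and at $t'$ for all $i\leq j-2$, then $Y_j(t)\geq(1+\kappa\omega D)Y_j(t'')$.
\end{proposition}

The point of (c) is that the estimate (b) survives one additional iterate above the root, however close to the root this iterate is.

\smallskip
{\sc Proof.} (a), (b) Let $t'\leq t-\tau$ and let $w$ satisfy the condition in \eqref{EqShift} for $y=1-Y_i(t)$ and all $i<j$. Proposition \ref{PropCompare} for $g_{t',w}$ and $g_t$ gives $(1+w)Y_j(t')\leq Y_j(t)$. Since $\omega\leq\eu^\tau-1$, this proves (b). Taking $t'=t-\tau$, the largest admissible $w$ and $\tau\to0$ one gets $Y_j'\geq d_jY_j$ wherever $Y_j$ is differentiable. Part (a) is trivial if $Y_j(t')=0$. Otherwise, $\ln Y_j$ is nondecreasing on $[t',t]$ with derivative at least $d_j$ almost everywhere, and (a) follows.

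(c) Write $Y_{j-1}(t)=1+u$ and $Y_{j-1}(t')=1+u'$. Then $u'\geq0$, and (b) for the index $j-1$ yields $u-u'\geq\omega D$. If $u\geq\kappa D$, the claim follows from (b) with $\kappa D$ in place of $D$. So assume $u<\kappa D$ and consider
\[
\ell(x)=\bar s\,(1-x)+(\bar s-q_t)u,\qquad f=\max\{g_{t'},\ell\}.
\]
The function $f$ is a test function. From $t'\geq T$ one gets $v_{t'}(y)\geq\bar sy+\kappa\abs{y}$ for all $y$, hence
\begin{equation}
\label{EqHidden}
\ell(x)<g_{t'}(x)\leq g_t(x)\quad\text{if}\quad\abs{x-1}\geq D .
\end{equation}
Moreover, $\ell(1+u)=-q_tu\leq g_t(1+u)$. Thus, $f\leq g_t$ at $Y_0(t),\ldots,Y_{j-1}(t)$, and Proposition \ref{PropCompare} gives $x_j[f]\leq Y_j(t)$.

By \eqref{EqHidden}, $f$ coincides with $g_{t'}$ near $Y_i(t')$ for $i\leq j-2$. Therefore, $x_i[f]=Y_i(t')$ for $i\leq j-1$. We claim that $g_{t'',w}\leq f$ at these points, where $w=\kappa\omega D$. For $i\leq j-2$, this is \eqref{EqShift} for the pair $t'',t'$. At the point $1+u'$, it follows from $\bar s-q_t\geq\kappa$ and
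\[
v_{t''}(w-u')\leq w+v_t(-u')\leq(\bar s-q_t)(u-u')-q_tu'=\ell(1+u').
\]
Proposition \ref{PropCompare} now gives $(1+w)Y_j(t'')\leq x_j[f]\leq Y_j(t)$. \pend

\begin{proposition}
\label{PropTwoBounds}
Let $k\geq1$, let $J=\{j\mid1\leq j<k,\ Y_j(T)>1\}$ and let $n$ be the number of elements of $J$. Then

(a) $\err_k\geq\theta^{\,k-n/2}$ where $\theta=\frac\kappa3\big(1-\eu^{-\eta\xi/(2k)}\big)$;

(b) $\err_k\geq\frac12\,(\eta/k)^n\,\eps_{k-n}\big((T-2n/k)_+\big)$.
\end{proposition}

{\sc Proof.} (a) Choose $J'\subseteq J$ with at least $n/2$ elements and without two consecutive numbers. Put $\delta_0=1$ and, for $1\leq j\leq k$,
\[
\delta_j=\delta_{j-1}\ \text{ if }j-1\in J',\qquad\delta_j=\theta\delta_{j-1}\ \text{ otherwise}.
\]
Then $\delta_k\geq\theta^{\,k-n/2}$, and $\delta_j\leq\theta\leq1/3$ for $j\geq1$. Assume $\err_k<\delta_k$.

Take $2k+1$ points in $[T,T+\xi]$ with spacing $\tau=\xi/(2k)$, so that $\kappa\omega=3\theta$. For each of these points $t$ there is a first index $j\in\{1,\ldots,k\}$ with $\abs{Y_j(t)-1}<\delta_j$. Three of them, $t''<t'<t$, have the same first index $j$. Put $D=\delta_j/\theta$. If $j-1\notin J'$, then $D=\delta_{j-1}$ and Proposition \ref{PropGrowth} (b) applies. If $j-1\in J'$, then $D=\delta_{j-2}$ and $Y_{j-1}(t')\geq Y_{j-1}(T)>1$, so Proposition \ref{PropGrowth} (c) applies. Both cases produce the contradiction
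\[
1+\delta_j>Y_j(t)\geq(1+3\delta_j)Y_j(t'')>(1+3\delta_j)(1-\delta_j)\geq1+\delta_j .
\]

(b) For $1\leq j\leq k$, let $n_j$ be the number of elements of $J$ which are less than $j$, and put $a_j=(\eta/k)^{n_j}$, $m_j=j-1-n_j$. We construct finite unions of intervals $A_j\subseteq[0,T]$ with Lebesgue measure $\abs{A_j}\geq T-2n_j/k$ such that
\begin{equation}
\label{EqInduction}
\forall t\in A_j\colon\quad d_j(t)\geq a_j\,\eps_{m_j}(\mu_j(t)),\quad\text{where}\quad\mu_j(t)=\abs{A_j\cap[t,T]}.
\end{equation}
Since $d_1=1$, one can take $A_1=[0,T]$. Note that \eqref{EqInduction} implies $\int_t^Td_j\geq a_j\int_0^{\mu_j(t)}\eps_{m_j}$. By the concavity of $y\mapsto1-\eu^{-y}$, this gives
\begin{equation}
\label{EqIntegrated}
\forall t\in[0,T]\colon\quad1-\exp\Big(-\int_t^Td_j\Big)\geq a_j\,\eps_{m_j+1}(\mu_j(t)).
\end{equation}
Assume that $A_j$ is given for some $j<k$.

First, let $j\notin J$. Then $Y_j(T)\leq1$, so Proposition \ref{PropGrowth} (a) and \eqref{EqIntegrated} yield $1-Y_j(t)\geq a_j\eps_{m_j+1}(\mu_j(t))$. Since $\eps_{m_j+1}\leq\eps_{m_j}$, \eqref{EqInduction} holds for $j+1$ with $A_{j+1}=A_j$.

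Secondly, let $j\in J$. Choose $t_j\in[0,T]$ with $Y_j\leq1$ on $[0,t_j)$ and $Y_j>1$ on $(t_j,T]$. Let $A_{j+1}$ consist of those $t\in A_j$ for which the part of $A_j$ between $t$ and $t_j$ has measure at least $1/k$. This removes measure at most $2/k$. Fix $t\in A_{j+1}$. Between $t$ and $t_j$, there is a subset of $A_j$ with measure $1/k$ on which $\mu_j\geq\mu_{j+1}(t)$. Indeed, this is clear for $t>t_j$. For $t<t_j$, take the first part of $A_j$ with measure $1/k$ to the right of $t$. On it, $\mu_j\geq\mu_j(t)-1/k\geq\mu_{j+1}(t)$, because measure $1/k$ has been removed between $t$ and $t_j$.

Consequently, the integral of $d_j$ over the interval between $t$ and $t_j$ is at least
\[
\zeta=\frac{a_j}{k}\,\eps_{m_j}(\mu_{j+1}(t))\leq1 .
\]
Proposition \ref{PropGrowth} (a), with one endpoint tending to $t_j$, gives $Y_j(t)\geq\eu^\zeta\geq1+\zeta$ if $t>t_j$, and $Y_j(t)\leq\eu^{-\zeta}\leq1-\zeta/2$ if $t<t_j$. Since $\eta<1/2$ and $d_j(t)\geq\zeta$, one has $d_{j+1}(t)\geq\eta\zeta$ in both cases. This is \eqref{EqInduction} for $j+1$.

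Finally, $n_k=n$ and $m_k+1=k-n$. With $B=a_k\eps_{k-n}(\abs{A_k})\in[0,1]$, Proposition \ref{PropGrowth} (a) and \eqref{EqIntegrated} yield
\[
1-\err_k\leq Y_k(0)\leq(1-B)Y_k(T)\leq(1-B)(1+\err_k),
\]
hence $\err_k\geq B/2$. \pend

{\sc Proof of Theorem \ref{ThmGeneral}.} Theorem \ref{ThmUpper} and Stirling's formula give $\limsup kE_k^{1/k}\leq\eu L$. For the converse, consider a coherent iteration and the number $n$ from Proposition \ref{PropTwoBounds}. The following estimates for large $k$ are uniform with respect to the iteration.

If $n\geq k/\sqrt{\ln k}$, then part (a) gives
\[
k\,\err_k^{1/k}\geq k\theta\cdot\theta^{-1/(2\sqrt{\ln k})},
\]
and this tends to infinity since $k\theta\to\kappa\eta\xi/6>0$.

If $n<k/\sqrt{\ln k}$, then $k^n(k-n)!\leq2^nk!$. Part (b) and Proposition \ref{PropEps} (b) give
\[
\err_k\geq\frac14\Big(\frac\eta2\Big)^n\frac{(T-2n/k)^{k-n}}{k!}=\eu^{o(k)}\,\frac{T^k}{k!}.
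\]
Altogether, $\liminf kE_k^{1/k}\geq\eu T=\eu(L-3\xi)$. Let $\xi\to0$. \pend

\begin{remark}
\label{RemNewton}
The constant $\eu L$ is due to coherence. For the two-sided iteration, write $h_j=h_X(x_j)\geq0$ and $\gamma_j=\gamma_X(x_j)$. As long as $h_j>0$, the convexity of $h_X$ gives Radzik's inequality $h_{j+1}/h_j+\gamma_{j+1}/\gamma_j\leq1$ (see \cite{Radzik}). Hence $h_{j+1}/h_j\leq\ln(\gamma_j/\gamma_{j+1})$, and the inequality between the arithmetic and the geometric mean yields $h_k/h_0\leq(L/k)^k$. Thus, $\err_k\leq\beta^{-1}(L/k)^k$ for this iteration. By Theorem \ref{ThmGeneral}, the worst case error of every coherent iteration is larger by a factor of at least $\eu^{k-o(k)}$.
\end{remark}

\subsection{Coherent iterations for sample expectiles}

Let $N\geq2$ and identify a sample $z\in\R^N$ with a random variable on $N$ equally likely points. In this subsection, iterations are only defined on $\R^N$, the functions $G_k$ may depend on $N$, and coherence is understood on $\R^N$. Put
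\[
\Delta=\frac{1-\beta}{N},\qquad s_i=1-i\Delta,\qquad\hat S=\{s_1,\ldots,s_{N-1}\}.
\]
One has $\gamma_z(x)=s_i$ if exactly $i$ observations are less than or equal to $x$. The discrete counterpart of \eqref{EqR} is
\begin{equation}
\label{EqRHat}
\hat R_0=0,\qquad\hat R_{k+1}(s_i)=\frac1{s_1}\prod_{l=1}^{i-1}\frac1{1-\Delta\hat R_k(s_l)},\qquad1\leq i\leq N-1 .
\end{equation}

\begin{proposition}
\label{PropRHat}
(a) One has $0\leq\hat R_k(s_i)\leq\hat R_{k+1}(s_i)\leq1/s_i$, and $\hat R_k(s_i)=1/s_i$ if and only if $i\leq k$.

(b) The functions $\hat R_k$ satisfy \eqref{EqKey} for all $s'<s$ in $\hat S$.
\end{proposition}

{\sc Proof.} (a) The product in \eqref{EqRHat} is strictly increasing in each of the numbers $\hat R_k(s_l)\in[0,1/s_l]$, $l<i$. If all of them are equal to $1/s_l$, it telescopes to $s_1/s_i$. Both claims follow by induction.

(b) The case $k=0$ is trivial. For $k\geq1$, \eqref{EqRHat} and (a) give
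\[
\frac1{\hat R_k(s_{l+1})}=\frac{1-\Delta\hat R_{k-1}(s_l)}{\hat R_k(s_l)}\geq\frac1{\hat R_k(s_l)}-\Delta .
\]
With $A=1/\hat R_k(s_i)\geq s_i$, this implies $1/\hat R_k(s_{i+l})\geq A-l\Delta>0$. For $i+n\leq N-1$, it follows that
\[
\frac{\hat R_{k+1}(s_i)}{\hat R_{k+1}(s_{i+n})}=\prod_{l=0}^{n-1}\big(1-\Delta\hat R_k(s_{i+l})\big)\geq\prod_{l=0}^{n-1}\frac{A-(l+1)\Delta}{A-l\Delta}=1-n\Delta\hat R_k(s_i),
\]
which is the claim. \pend

\begin{theorem}
\label{ThmSample}
(a) The iteration \eqref{EqNew} with $\hat S,\hat R_k$ in place of $S,R_k$ is coherent and from below on $\R^N$. If $z$ is not constant and $K$ of its observations are less than or equal to $e_\alpha(z)$, then $x_k(z)=e_\alpha(z)$ for all $k\geq K$. In particular, $x_{N-1}=e_\alpha$ on $\R^N$.

(b) For every coherent iteration from below on $\R^N$ and $z=(0,\ldots,0,1)$, one has $x_k(z)<e_\alpha(z)$ for all $k<N-1$.

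(c) If a coherent iteration satisfies $x_k=e_\alpha$ on $\R^N$, then $k\geq\lfloor N/2\rfloor$.
\end{theorem}

{\sc Proof.} (a) The proof of Theorem \ref{ThmUpper} only requires $0\leq sR_k(s)\leq1$, inequality \eqref{EqKey} and that $\gamma_X(x_k)$, $\gamma_X(e_\alpha)$ belong to $S$. Proposition \ref{PropRHat} provides the first two. If $z$ is not constant, then $\gamma_z$ has values in $\hat S$ between the mean and the expectile, and $x_k$ lies in this interval by \eqref{EqMinorant} and the induction hypothesis. For constant $z$, \eqref{EqSupInf} is trivially true. So the iteration is coherent and from below, and \eqref{EqMinorant} gives
\[
x_k(z)-\E z\geq s_K\hat R_k(s_K)\,(e_\alpha(z)-\E z).
\]
Now use Proposition \ref{PropRHat} (a) and $K\leq N-1$.

(b) Test functions whose lines have slopes in $-\hat S$ describe samples of size $N$. Proposition \ref{PropCompare} remains valid for them: if $h_z\leq h_{z'}$ and the means agree, then $z$ is majorized by $z'$, hence it is a convex combination of permutations of $z'$. The induction in the proof of Theorem \ref{ThmBelow}, with $\hat R_k$ in place of $R_k$, gives \eqref{EqNecessary} for $s=s_i$ and $s'=s_{i+1}$. Together with $r_{k+1}(s_1)\leq1/s_1$, this yields $r_{k+1}\leq\hat R_{k+1}$ on $\hat S$. The given sample corresponds to $s_{N-1}$, and $\hat R_k(s_{N-1})<1/s_{N-1}$ for $k<N-1$.

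(c) For $1\leq i\leq N/2$, let $f_i$ be the test function with the lines $s_i(1-x)$ and $s_{N-i}(1-x)$. Let $j(i)\in\{1,\ldots,k\}$ be the first index $j$ with $x_j[f_i]=1$. Assume $j(i)=j(i')=j$ for some $i<i'$. The lines of $f_{i'}$ are strictly below $f_i$ at each $x\neq1$. Hence a dilation of $f_{i'}$ by some $\lambda>1$ does not exceed $f_i$ at $x_0[f_i],\ldots,x_{j-1}[f_i]$. Proposition \ref{PropCompare} gives $\lambda\leq1$, a contradiction. Thus, $i\mapsto j(i)$ is injective. \pend

\begin{example}
Let $z=(0,0,3)$ and $\alpha=4/5$. The mean is $1$, one has $h_z(x)=1-x/2$ on $[0,3]$, and $e_\alpha(z)=2$. On $(s_1,s_2)=(3/4,1/2)$, \eqref{EqRHat} gives $\hat R_1=(4/3,4/3)$ and $\hat R_2=(4/3,2)$. The new iteration produces $x_1=5/3$ and $x_2=1+\max\{8/9,1\}=2$. The one-sided iterates are $2-2^{-k}$. The two-sided iteration reaches $2$ in a single step, which no coherent iteration from below can do.
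\end{example}

\section{Conclusion}

The one-sided fixed point iteration of \cite{HHK} can be accelerated from a linear to a factorial rate without additional evaluations and without losing the coherence of its iterates. For samples, the bound of $N$ steps for the two-sided iteration can also be met coherently. The worst case accuracy of the two-sided iteration, however, is out of reach: for fixed $\alpha$, the best rate with coherent iterates is $((1+o(1))\eu L/k)^k$.

Two questions are left open. For iterations which may overshoot, the optimal error is only determined up to a factor $\eu^{o(k)}$, and the number of steps for samples only between $\lfloor N/2\rfloor$ and $N-1$. Moreover, the lower bounds use the coherence of all iterates. We do not know whether they persist if only the final output has to be coherent.

\end{document}
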